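# Cycling of the Jacobi Method for EPECs and a Sharp Lower Bound for Its Stationary Accelerations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the nonlinear Jacobi method for equilibrium problems with equilibrium constraints (EPECs) with $K\ge2$ leaders, near a regular equilibrium at which a shared complementarity constraint is biactive. Regularity means MPEC-LICQ, upper-level strict complementarity, second-order sufficiency, and a rank condition on the followers. For $K\ge3$, almost every nearby starting point is repelled. For $K=2$, under a stability condition that makes the Gauss-Seidel method converge, almost every nearby starting point leads to a two-cycle.

We then consider all stationary linear multistep accelerations of the Jacobi method, with scalar coefficients, any finite memory, and arbitrary nearby starting values. If the best-response map has a singular Jacobian, as it does when a leader has an active bound, their convergence factor is at least $q(K)$, the elliptic nome of modulus $\sqrt{1-1/K}$. Here $q(2)=e^{-\pi}$ and $1-q(K)\sim\pi^2/\log K$. A linear-quadratic game shows that the bound is sharp for every $K$.

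## 1 Introduction

In an *equilibrium problem with equilibrium constraints* (EPEC), each of several leaders solves a *mathematical program with equilibrium constraints* (MPEC), and all of these programs contain the same follower equilibrium. Such models are common in studies of electricity markets, where they are usually solved by diagonalization [10]. The leaders re-solve their MPECs either in turn (Gauss-Seidel) or simultaneously (Jacobi).

Su [16, Theorem 4.3] studies the limits of both methods under the hypothesis that the iterates converge. In his experiments the Jacobi method cycled on nine of ten problems, although it came close to the generated solution, and the Gauss-Seidel method never cycled. He also suggests that the generated solutions are isolated. Later algorithms use sequential updates [7], smoothing [9], or a Nikaido-Isoda reformulation [8]. We know of no analysis that accounts for the cycling or determines how far it can be repaired.

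We show that a biactive follower constraint causes such behavior. Every leader then places the followers exactly at a kink of their response, and simultaneous updates make the same correction $K$ times. At regular biactive equilibria (Definition 2.1), the convergence hypothesis for the Jacobi method therefore cannot be replaced by a good starting point.

Our main result concerns the natural repairs: damping, momentum, and any other fixed linear combination of past iterates and responses. When the best-response Jacobian is singular, the convergence factor $\rho$ of every such method satisfies

$$\prod_{n=1}^{\infty}\left(\frac{1+\rho^{2n-1}}{1-\rho^{2n-1}}\right)^{8}\ \ge\ K,$$

and this inequality is best possible.

Several ingredients have precedents. Overshooting by simultaneous updates is known for Cournot games [17] and for the Jacobi splitting of the augmented Lagrangian method [6]. Manifolds of equilibria were found in [5] for multi-leader Cournot games and in [4] for games with shared constraints.

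The closest lower bounds that we know concern quadratic minimization with condition number $\kappa$. For stationary methods with $p$ steps, [2] gives the bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$, which tends to zero as the memory grows. The memory-independent bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, see [18], requires the method to handle a whole interval of eigenvalues, and it fails in our setting. Our bound is independent of the memory and holds for a single game. Its proof uses a classical extremal property of the elliptic modular function [13]. The idea of applying theorems on omitted values to feedback loops comes from work on simultaneous stabilization [3].

Section 2 gives the assumptions and two preliminary lemmas. Section 3 computes the part of the Jacobi spectrum that biactivity forces and derives the results on cycling and damping. Section 4 proves the lower bound. Section 5 proves that it is sharp and that a nonstationary method can avoid it.

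We use the notation of [16]. In particular, $x=(x^1,\dots,x^K)$, the vector $x^{-k}$ omits the block $x^k$, and $\nabla F$ is the Jacobian of a map $F$. Eigenvalues are counted with algebraic multiplicity. The open unit disc in $\mathbb C$ is $\mathbb D$.

## 2 Preliminaries on EPECs

### 2.1 Regular equilibria

Leader $k=1,\dots,K$ takes $x^{-k}$ as given and solves

$$\begin{array}{ll}\text{minimize}_{(x^k,y)} & f^k(x,y)\\ \text{subject to} & g^k(x,y)\le0,\quad h^k(x,y)=0,\\ & 0\le G(x,y)\perp H(x,y)\ge0.\end{array}\tag{1}$$

Here $K\ge2$, $x^k\in R^{n_k}$, $N=\sum_kn_k$, and $y,G,H$ have $m$ components. All functions are $C^3$. An index $i$ is *biactive* if $G_i=H_i=0$.

A feasible point is *strongly stationary* for leader $k$ if the gradient in $(x^k,y)$ of

$$\mathcal L^k=f^k+(\lambda^g)^{\mathrm T}g^k+(\lambda^h)^{\mathrm T}h^k-(\lambda^G)^{\mathrm T}G-(\lambda^H)^{\mathrm T}H$$

vanishes for some multipliers that are zero on inactive constraints and satisfy $\lambda^g\ge0$, and $\lambda_i^G,\lambda_i^H\ge0$ for biactive $i$.

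**Definition 2.1.** A point $(x^*,y^*)$ is a *regular equilibrium* if it is strongly stationary for every leader and the following conditions hold.

(A1) For each $k$, the gradients in $(x^k,y)$ of the active constraints are linearly independent (MPEC-LICQ).

(A2) For each $k$, the multipliers of the active components of $g^k$ and both multipliers of each biactive index are positive.

(A3) For each $k$, the Hessian of $\mathcal L^k$ in $(x^k,y)$ is positive definite on the null space of the active gradients.

(A4) The gradients in $y$ of the active $G_i$ and $H_i$ span $R^m$.

We write $b$ for the number of biactive indices, and call the equilibrium *biactive* if $b\ge1$.

Condition (A4) holds, for example, if $G=y$ and $\nabla_yH$ is positive definite. Part (i) of the next lemma is a standard sensitivity result; compare [15].

**Lemma 2.2.** Near a regular equilibrium there are $C^2$ maps $R^k(x^{-k})\in R^{n_k}$, $Y(x)\in R^m$ and $\varphi(x)\in R^b$ with the following properties.

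(i) Problem (1) has exactly one strongly stationary point near $(x^{k*},y^*)$. It is a strict local minimizer, and is given by $x^k=R^k(x^{-k})$, $y=Y(x)$.

(ii) For every $k$,

$$\varphi\big(R^k(x^{-k}),x^{-k}\big)=0.\tag{2}$$

(iii) Each block $A_k$ of $A=\nabla\varphi(x^*)=[A_1\ \cdots\ A_K]$ has rank $b$. If $G$ and $H$ are affine, then $\varphi(x)=A(x-x^*)$.

**Proof.** Consider the equations stating that the gradient of $\mathcal L^k$ vanishes and that the constraints active at $(x^*,y^*)$ remain active. By (A1) and (A3), their Jacobian in $(x^k,y)$ and the active multipliers is nonsingular. They therefore have a locally unique solution, which is a $C^2$ function of $x^{-k}$. By (A2) and (A3), this solution is strongly stationary and is a strict local minimizer.

Conversely, take a nearby strongly stationary point. It has no new active constraints, so by (A1) its multipliers are close to those at $(x^*,y^*)$. By (A2), the active components of $g^k$ and both members of each biactive pair are still active. Every other pair keeps its active member, because its other member is positive. The point thus solves the same equations.

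There are $m+b$ active functions among the $G_i$ and $H_i$. By (A4), we can set $m$ of them to zero and solve for $y=Y(x)$. Let $\varphi(x)$ consist of the other $b$, evaluated at $(x,Y(x))$. This gives (i) and (ii). The matrix $A_k$ is a Schur complement in the Jacobian of these $m+b$ functions with respect to $(x^k,y)$, so it has rank $b$ by (A1). If $G$ and $H$ are affine, so are $Y$ and $\varphi$. □

Fix a small open ball $U$ about $x^*$ on whose closure the lemma applies, and put

$$R(x)=\big(R^k(x^{-k})\big)_{k=1}^K,\qquad r(x)=x-R(x),\qquad J=\nabla R(x^*),\qquad M=I-J.$$

The Jacobi method is $x^{(j+1)}=R(x^{(j)})$. Thus, in all local statements, each subproblem solver returns the solution in Lemma 2.2(i). A fixed point $x$ of $R$ gives a local equilibrium $(x,Y(x))$, and we also call $x$ an equilibrium. By (2), it satisfies $\varphi(x)=0$.

### 2.2 Iteration near a fixed point

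The following facts are standard in dynamical systems. We prove the versions that we need, since our maps need not be invertible.

**Lemma 2.3.** Let $F$ be $C^2$ near a fixed point $p\in R^d$.

(i) If $\nabla F(p)$ has an eigenvalue of modulus greater than $1$, then $p$ has a neighborhood $W$ such that the points whose forward orbits stay in $W$ form a null set.

(ii) Suppose that $F$ fixes every point of a $C^2$ manifold $\mathcal M\ni p$ of dimension $\ell$, and that $\nabla F(p)$ has $d-\ell$ eigenvalues of modulus less than $\rho<1$. Then, for $w$ near $p$, the iterates $F^j(w)$ converge to a point $L(w)\in\mathcal M$, and

$$\|F^j(w)-L(w)\|\le C\rho^j\|w-p\|\qquad(j\ge0).$$

The map $L$ is $C^1$, and $\nabla L(p)=\lim_j\nabla F(p)^j$.

**Proof.** (i) Split $R^d=X\oplus Z$ according to the eigenvalues of modulus at most $1$ and greater than $1$. Choose norms and $1<\gamma_1<\gamma_2$ so that $\nabla F(p)$ expands by at most $\gamma_1$ on $X$ and by at least $\gamma_2$ on $Z$. Use the maximum of the two norms on $R^d$. Choose a bounded $W$ on which $F-\nabla F(p)$ is $\varepsilon$-Lipschitz, where $\gamma_1+\varepsilon<\gamma_2-\varepsilon$.

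If two orbits in $W$ differ by $(\xi,\zeta)\in X\oplus Z$ with $\|\zeta\|>\|\xi\|$, their next difference satisfies

$$\|\xi'\|\le(\gamma_1+\varepsilon)\|\zeta\|<(\gamma_2-\varepsilon)\|\zeta\|\le\|\zeta'\|.$$

The differences then grow geometrically, which is impossible. Hence the set in question is a Lipschitz graph over a subset of $X$, and is null.

(ii) Choose $C^2$ coordinates $(s,t)$ in which $p=0$, $\mathcal M=\{t=0\}$ and $\nabla F(0)=\operatorname{diag}(I,B)$. Choose a norm with $\|B\|<\rho$, and give $(s,t)$ the norm $\|s\|+\|t\|$. Write $F=(F_1,F_2)$. On a small ball, $\|\nabla_tF_1\|\le1-\rho$ and $\|\nabla_tF_2\|\le\rho$. Since $F(s,0)=(s,0)$,

$$\|s_{j+1}-s_j\|\le(1-\rho)\|t_j\|,\qquad\|t_{j+1}\|\le\rho\|t_j\|.$$

The ball is therefore invariant, and the convergence estimate follows.

Also $\|\nabla F(s,0)\|\le1$ and $\nabla F(s_j,t_j)=\nabla F(s_j,0)+O(\rho^j)$. Hence the derivatives of the iterates $F^j$ are uniformly bounded. Their two block rows $S_j,T_j$ satisfy

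$$\|T_{j+1}\|\le\rho\|T_j\|+O(\rho^j),\qquad\|S_{j+1}-S_j\|\le\|T_j\|+O(\rho^j).$$

These derivatives thus converge uniformly, which proves the assertions about $L$. □

## 3 The Jacobi Method at a Biactive Equilibrium

Throughout Sections 3 and 4, $(x^*,y^*)$ is a regular biactive equilibrium. We begin with two lemmas on its structure.

**Lemma 3.1.** We have $A_kM_k=A$ for each block row $M_k$ of $M$. Moreover,

$$\det(tI-J)=(t-1)^{(K-1)b}\,(t+K-1)^b\,\chi(t),\tag{3}$$

where $\chi$ has degree $N-Kb$ and its roots sum to zero.

**Proof.** Differentiating (2) gives $A_kM_k=A$, and summing over $k$ gives $AM=KA$. Define

$$V=\{d: A_1d^1=\dots=A_Kd^K\},\qquad V_0=V\cap\ker A=\{d:A_kd^k=0\ \text{for all }k\}.$$

By Lemma 2.2(iii), these spaces have codimensions $(K-1)b$ and $Kb$. The range of $M$ lies in $V$, and $MV_0\subseteq V_0$. Thus $M$ acts as $0$ on $R^N/V$. The map $A$ identifies $V/V_0$ with $R^b$, so $M$ acts there as multiplication by $K$.

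This proves (3), with $\chi$ the characteristic polynomial of $J$ on $V_0$. The diagonal blocks of $J$ vanish, so its trace is zero. The eigenvalues displayed in (3) sum to zero, and hence so do the roots of $\chi$. □

**Definition 3.2.** The roots of $\chi$ are the *free eigenvalues*. The equilibrium is *stable* if all of them lie in $\mathbb D$.

For $b=0$, this would be the usual sufficient condition for local convergence of the Jacobi method.

**Lemma 3.3.** If $x^*$ is stable, the equilibria near $x^*$ form a $C^2$ manifold $E$ of dimension $(K-1)b$. Every game whose data are sufficiently $C^2$-close near $(x^*,y^*)$ has a stable regular equilibrium nearby, with the same $b$ and with a Jacobian close to $J$.

**Proof.** Let $P$ be a linear projection onto $V$. Stability makes $M$ invertible on $V$, so $Pr:U\to V$ is a submersion at $x^*$. Its zero set is locally a $C^2$ manifold of dimension $(K-1)b$. We show that $Pr(x)=0$ implies $r(x)=0$.

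By (2) and the mean value theorem in integral form, $\varphi(x)=\tilde A_k(x)r^k(x)$ for each $k$, where $\tilde A_k(x)\to A_k$ as $x\to x^*$. For any $\varepsilon>0$ and all $x$ close enough to $x^*$, it follows that

$$\max_{k,l}\|A_kr^k(x)-A_lr^l(x)\|\le\varepsilon\|r(x)\|.\tag{4}$$

Since $V\cap\ker P=\{0\}$, there is $\gamma>0$ such that $\max_{k,l}\|A_kd^k-A_ld^l\|\ge\gamma\|d\|$ on $\ker P$. Taking $\varepsilon<\gamma$ proves the implication.

Under a small $C^2$ perturbation of the data, the implicit functions in Lemma 2.2 change little in $C^1$. The submersion $Pr$ still has a zero near $x^*$, and (4) still holds with some $\varepsilon<\gamma$. That zero is therefore a fixed point with the same active constraints. Conditions (A1)–(A4) and stability persist by continuity. □

In particular, a stable biactive equilibrium is never isolated, and small changes of the data do not remove biactivity. Now consider the damped iteration

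$$x^{k,(j+1)}=x^{k,(j)}-\omega_k\,r^k(x^{(j)}),\qquad\omega_k>0,\qquad\sigma=\sum_k\omega_k.\tag{5}$$

The Jacobi method has $\omega_k=1$ and $\sigma=K$.

**Theorem 3.4.** At a regular biactive equilibrium, the following statements hold.

(i) If $G$ and $H$ are affine, then, as long as the iterates of (5) lie in $U$,

$$\|x^{k,(j+1)}-x^{k,(j)}\|\ \ge\ \frac{\omega_k}{\|A_k\|}\,|1-\sigma|^j\,\|A(x^{(0)}-x^*)\|.$$

For $\sigma\ge2$, a sequence that stays in $U$ can thus converge only if it starts in an affine subspace of codimension $b$.

(ii) If $\sigma>2$, there is a neighborhood of $x^*$ that the iterates leave from almost every starting point in it. This includes the Jacobi method with $K\ge3$.

(iii) If $x^*$ is stable and $\omega_k=\omega<2/K$ for all $k$, then (5) converges linearly to an equilibrium from every nearby starting point.

(iv) Let $K=2$ and let $x^*$ be stable. The Gauss-Seidel method converges linearly to an equilibrium from every nearby starting point. The Jacobi method tends to a cycle of period exactly two from every nearby starting point outside a $C^1$ manifold of codimension $b$.

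**Proof.** (i) Since $\varphi$ is affine, (2) gives $A_kr^k(x)=\varphi(x)$ for every $k$. Hence $\varphi(x^{(j+1)})=(1-\sigma)\varphi(x^{(j)})$ and $\|r^k(x)\|\ge\|\varphi(x)\|/\|A_k\|$.

(ii) Let $\Omega=\operatorname{diag}(\omega_kI)$. The Jacobian of (5) is $I-\Omega M$, and Lemma 3.1 gives $A(I-\Omega M)=(1-\sigma)A$. Thus $1-\sigma$ is an eigenvalue, and Lemma 2.3(i) applies.

(iii) The iteration fixes $E$ pointwise. Apart from $(K-1)b$ eigenvalues equal to $1$, its Jacobian has the eigenvalues $1-K\omega$ and $1-\omega+\omega\nu$, with $\nu$ free. These lie in $\mathbb D$ because $0<\omega<2/K\le1$. Apply Lemma 2.3(ii).

(iv) On $E$ we have $x^1=R^1(x^2)$ and $x^2=R^2(x^1)$. The projections $E^1,E^2$ of $E$ onto the two blocks are therefore locally manifolds of dimension $b$. The map

$$(R\circ R)(x)=\big(R^1(R^2(x^1)),\,R^2(R^1(x^2))\big)$$

fixes $E^1\times E^2$ pointwise. By (3), its Jacobian $J^2$ has $N-2b$ eigenvalues in $\mathbb D$. Lemma 2.3(ii) shows that the even Jacobi iterates converge linearly to $L(x^{(0)})\in E^1\times E^2$. The odd ones converge to $R(L(x^{(0)}))$.

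Since $AJ=-A$,

$$\nabla(\varphi\circ L)(x^*)=\lim_jAJ^{2j}=A.$$

Hence $\{\varphi\circ L=0\}$ is locally a $C^1$ manifold of codimension $b$. Outside it, $L(x^{(0)})$ is not a fixed point of $R$, so the two limits differ.

In terms of the Jacobi iterates, the $j$-th Gauss-Seidel iterate is $(x^{1,(2j-1)},x^{2,(2j)})$. It converges linearly to $(R^1(\bar x^2),\bar x^2)$ for some $\bar x^2\in E^2$, and this point belongs to $E$. □

The test problems in [16] have two leaders and were generated with three biactive indices (the parameter `second_deg` of [11]). They also have some zero multipliers, which (A2) excludes. Theorem 3.4(iv) therefore supplies a mechanism for the reported cycling, but it is not a proof about those ten instances.

## 4 A Lower Bound for Stationary Accelerations

### 4.1 Stationary methods

A *stationary method* is an iteration

$$x^{(j+1)}=\sum_{i=0}^{s}\Big(\alpha_i\,x^{(j-i)}+\beta_i\,R(x^{(j-i)})\Big),\qquad\sum_{i=0}^s(\alpha_i+\beta_i)=1.\tag{6}$$

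The memory $s$ and the real coefficients are arbitrary, and may be chosen with full knowledge of the game. Each iteration needs one round of simultaneous MPEC solves. The class includes uniform damping, heavy-ball momentum, Nesterov extrapolation with constant coefficients, and optimistic updates.

**Definition 4.1.** The method *has factor* $\rho\in(0,1)$ at $x^*$ if there are $C,\delta>0$ with the following property. Whenever $\eta=\max_{0\le i\le s}\|x^{(-i)}-x^*\|<\delta$, the iterates stay in $U$ and converge to an equilibrium $x^\infty\in U$, with

$$\|x^{(j)}-x^\infty\|\le C\eta\rho^j\qquad(j\ge0).$$

The limit need not be $x^*$. Associate with (6) the polynomials

$$a(z)=1-\sum_i\alpha_iz^{i+1},\qquad c(z)=\sum_i\beta_iz^{i+1},\qquad p_\nu(z)=a(z)-\nu c(z).$$

They satisfy $p_\nu(0)=1$ and $p_1(1)=0$.

**Lemma 4.2.** Consider the polynomials

$$\frac{p_1(z)}{1-z}\qquad\text{and}\qquad p_\nu(z),\quad\nu\ne1\text{ an eigenvalue of }J.\tag{7}$$

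(i) If the method has factor $\rho$, none of them vanishes in $|z|<1/\rho$.

(ii) If $x^*$ is stable and none of them vanishes in $|z|\le1/\rho$, the method has factor $\rho$.

**Proof.** (i) Since $r$ is Lipschitz and $r(x^\infty)=0$,

$$\|x^{(j+1)}-x^{(j)}\|+\|r(x^{(j)})\|\le C'\eta\rho^j.$$

Take $x^{(-i)}=x^*+tv_{-i}$, divide by $t$, and let $t\downarrow0$ with $j$ fixed. We find that every real solution of $v_{j+1}=\sum_i(\alpha_iI+\beta_iJ)v_{j-i}$ satisfies

$$\|v_{j+1}-v_j\|+\|Mv_j\|=O(\rho^j).\tag{8}$$

The same then holds for complex solutions.

If $Jv=\nu v$ with $v\neq0$ and $p_\nu(z)=0$, then $v_j=z^{-j}v$ is a solution. Unless $\nu=z=1$, (8) forces $|z|\ge1/\rho$. By (3), $1$ is an eigenvalue of $J$, so this covers all zeros of $p_1$ other than $z=1$. If $z=1$ were a multiple zero of $p_1$, then $v_j=jv$ with $Jv=v$ would be a solution violating (8).

(ii) Write (6) as a map $F$ on $(s+1)$-tuples of points. It fixes the diagonal copy of $E$, of dimension $(K-1)b$. Its Jacobian at $(x^*,\dots,x^*)$ is a block companion matrix, and

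$$\det(I-z\nabla F)=\det\big(a(z)I-c(z)J\big)=\prod_\nu p_\nu(z),$$

where $\nu$ runs over the eigenvalues of $J$. Thus all but $(K-1)b$ eigenvalues of $\nabla F$ have modulus less than $\rho$. Apply Lemma 2.3(ii). □

### 4.2 The lower bound

For $\zeta\in\mathbb D$, define

$$\Theta(\zeta)=\prod_{n=1}^\infty\left(\frac{1+\zeta^{2n-1}}{1-\zeta^{2n-1}}\right)^8=1+16\zeta+\cdots.$$

Its Taylor coefficients are nonnegative, and it increases from $1$ to $\infty$ on $[0,1)$. Let $q:[1,\infty)\to[0,1)$ be the inverse function.

We use the following classical facts about the elliptic modular function $\lambda$ [1, 14]. It is a holomorphic covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$, and

$$\lambda(\tau+2)=\lambda(\tau),\qquad\lambda(-1/\tau)=1-\lambda(\tau),\qquad\Theta(e^{i\pi\tau})=\frac1{1-\lambda(\tau)}.$$

Consequently, $\Theta:\mathbb D\setminus\{0\}\to\mathbb C\setminus\{0,1\}$ is a covering map, and $q(K)$ is the nome of modulus $\sqrt{1-1/K}$. The second identity gives $\log q(K)\cdot\log q\big(K/(K-1)\big)=\pi^2$. Hence

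$$q(2)=e^{-\pi},\qquad q(K)=\exp\left(-\frac{\pi^2}{\log(16K)+o(1)}\right)\quad(K\to\infty).\tag{9}$$

The next lemma is classical; see [13], which traces this class of functions to Hurwitz.

**Lemma 4.3.** Let $\psi$ be holomorphic and nowhere zero on $\mathbb D$, and suppose that $\psi(\zeta)=1$ exactly when $\zeta=0$. Then $|\psi(\zeta)-1|\le\Theta(|\zeta|)-1$.

**Proof.** Since $\Theta'(0)\ne0$, the map $w=\Theta^{-1}\circ\psi$ is defined near $0$, and there it vanishes only at $0$. Thus the image under $\psi$ of a small circle about $0$ lifts through $\Theta$ to a closed curve in $\mathbb D\setminus\{0\}$. That circle generates the fundamental group of $\mathbb D\setminus\{0\}$.

By the lifting criterion for coverings, $w$ extends to a holomorphic map $\mathbb D\to\mathbb D$ with $\psi=\Theta\circ w$ and $w(0)=0$. Schwarz's lemma gives $|w(\zeta)|\le|\zeta|$. The conclusion follows because $\Theta-1$ has nonnegative coefficients. □

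**Theorem 4.4.** Suppose that a stationary method has factor $\rho$ at a regular biactive equilibrium. Then, for every eigenvalue $\nu\ne1$ of $J$,

$$\rho\ \ge\ q\left(1+\frac{|K-1+\nu|}{|1-\nu|}\right).\tag{10}$$

In particular:

(i) If $J$ is singular, then $\rho\ge q(K)$. This is the case whenever some leader $k$ has an active constraint that involves only $x^k$.

(ii) If the equilibrium is stable and $N>Kb$, then $\rho\ge q(1+K/2)$. For two leaders this is $\rho\ge e^{-\pi}$.

**Proof.** For $\nu=1-K$, (10) is trivial, so assume $\nu\ne1-K$. By Lemma 3.1, $1-K$ is an eigenvalue of $J$. By Lemma 4.2(i), the function

$$\Psi(z)=\frac{K}{1-\nu}\cdot\frac{p_\nu(z)}{p_{1-K}(z)}$$

is holomorphic and nowhere zero in $|z|<1/\rho$. The identity $Kp_\nu-(1-\nu)p_{1-K}=(K-1+\nu)p_1$ gives

$$\Psi(z)-1=\frac{K-1+\nu}{1-\nu}\cdot\frac{p_1(z)}{p_{1-K}(z)}.\tag{11}$$

By Lemma 4.2(i) again, $\Psi(z)=1$ in this disc exactly when $z=1$.

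The map $z(\zeta)=(\rho-\zeta)/\big(\rho(1-\rho\zeta)\big)$ sends $\mathbb D$ conformally onto $|z|<1/\rho$, with $z(0)=1$ and $z(\rho)=0$. Apply Lemma 4.3 to $\Psi(z(\zeta))$ at $\zeta=\rho$. By (11),

$$\frac{|K-1+\nu|}{|1-\nu|}=|\Psi(0)-1|\le\Theta(\rho)-1,$$

which is (10).

(i) Take $\nu=0$. If an active constraint involves only $x^k$, it remains active at $R^k(x^{-k})$. Its gradient, which is nonzero by (A1), then annihilates the $k$-th block row of $J$.

(ii) Free eigenvalues exist and sum to zero, so one of them has $\operatorname{Re}\nu\ge0$. Since $|\nu|<1$,

$$\frac{|K-1+\nu|^2}{|1-\nu|^2}\ge\frac{(K-1)^2+|\nu|^2}{1+|\nu|^2}\ge\frac{(K-1)^2+1}{2}\ge\frac{K^2}{4}.$$

Now use (10). □

**Remark 4.5.** If the objectives are quadratic and the constraints affine, the bound holds for almost all starting values. Indeed, $R$ is then affine on $U$. The starting displacements for which (8) holds with some $\rho$ below the right side of (10) form a linear subspace. If it were the whole space, one such $\rho$ would serve for a basis and hence for all solutions. The proof above excludes this.

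**Remark 4.6.** Definition 4.1 admits unequal starting values. This matters because, for affine $R$ and exact solves, equal starting values do not excite the modes belonging to the eigenvalue $1$.

The bound remains valid for equal starting values if one evaluation of $R$ may carry a small error $v$, with $\|v\|$ added to $\eta$. First, $c(1)\ne0$, since otherwise every constant sequence satisfies (6). Now start at $x^*$ and add $v$ to $R(x^{(0)})$. If $Jv=\nu v$, the linearized iterates have the generating function $(c/p_\nu)v$. By (8), it has no pole in $|z|<1/\rho$, except for a simple pole at $1$ when $\nu=1$. So Lemma 4.2(i) holds after the common factors of $a$ and $c$ are cancelled, and this cancellation does not change $\Psi$.

## 5 Sharpness and Comparison of the Methods

Let $x^k=(u_k,v_k)\in R^2$ and $S=\sum_ku_k$. Consider the game in which leader $k$ solves

$$\begin{array}{ll}\text{minimize}_{(u_k,v_k,y)} & \tfrac12(u_k^2+v_k^2)+2y-u_k\\ \text{subject to} & 0\le y\perp y-S\ge0.\end{array}\tag{12}$$

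The follower's response is $y=\max(S,0)$. Up to a term independent of $x^k$, leader $k$ therefore minimizes the strongly convex function $\frac12(u_k^2+v_k^2)+|S|$. Its global best response sets $v_k=0$ and sets $u_k$ equal to the projection of $-\sum_{l\ne k}u_l$ onto $[-1,1]$.

The origin is a regular equilibrium with $b=1$ and $\lambda^G=\lambda^H=1$. Near it, $R^k=(-\sum_{l\ne k}u_l,\,0)$. The eigenvalues of $J$ are $1$, $1-K$ and $0$, with multiplicities $K-1$, $1$ and $K$. All free eigenvalues are zero, so the origin is stable.

**Proposition 5.1.** In game (12), start from any point with $u\in[-1,1]^K$ and $S\ne0$, and solve the subproblems globally. The Gauss-Seidel method reaches a Nash equilibrium in one sweep. The Jacobi method does not converge.

**Proof.** By symmetry, assume $S>0$. Put $w_k=1+u_k\in[0,2]$, so that $\sum_kw_k=K+S$. A best response lowers $u_k$ by $\min(S,w_k)$.

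In a Gauss-Seidel sweep the sum reaches zero, because $\sum_kw_k>S$. After that no $u_k$ changes. At the end of the sweep $v=0$, and the point is an equilibrium.

A Jacobi step gives $S'=S-\sum_k\min(S,w_k)$. We claim that this sum is at least $2S$. That is clear if two of the $w_k$ are at least $S$. If exactly one is, the sum is at least $K+S-(2-S)\ge2S$. If none is, the sum equals $K+S\ge2S$. Thus $S'\le-S$. The iterates stay in the cube, so $S$ alternates in sign and $|S|$ never decreases. □

**Theorem 5.2.** Let $K\ge2$.

(i) At the origin of game (12), the infimum of the factors of all stationary methods is exactly $q(K)$.

(ii) Let $\varepsilon\in(0,1)$. Every game sufficiently $C^2$-close to (12) near the origin has a stable regular biactive equilibrium at which this infimum is within $\varepsilon$ of $q(K)$. Near that equilibrium, the Gauss-Seidel method converges with factor $\varepsilon$ per sweep.

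**Proof.** (i) The lower bound is Theorem 4.4(i). Write $q=q(K)$ and fix $\rho\in(q,1)$. On $|z|<1/q$, define

$$\Psi(z)=\Theta\left(\frac{q(1-z)}{1-q^2z}\right),\qquad T(z)=\frac1{K-1}\left(\frac K{\Psi(z)}-1\right).$$

The argument of $\Theta$ maps this disc conformally onto $\mathbb D$, and $\Theta$ has no zeros. Thus $T$ is holomorphic, and its Taylor coefficients are real. Since $\Psi(0)=K$ and $\Psi(1)=1$, we have $T(0)=0$ and $T(1)=1$. Furthermore,

$$1+(K-1)T=\frac K\Psi,\qquad\frac{1-T}{1-z}=\frac{K}{K-1}\cdot\frac{\Psi-1}{(1-z)\Psi}.\tag{13}$$

Both functions in (13) are holomorphic and nowhere zero, because the only zero of $\Theta-1$ is the simple zero at the origin.

Let $T_s$ be the Taylor polynomial of $T$ of degree $s+1$. For large $s$, put

$$a(z)=1,\qquad c(z)=T_s(z)/T_s(1).$$

Since $c(0)=0$ and $c(1)=1$, this defines a method (6). As $s\to\infty$, $c\to T$ uniformly on $|z|\le1/\rho$. By the maximum principle, $(1-c)/(1-z)\to(1-T)/(1-z)$ uniformly there as well.

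For large $s$, (13) therefore shows that $p_{1-K}$ and $p_1/(1-z)$ have no zeros in this closed disc. Also $p_0=1$. By Lemma 4.2(ii), the method has factor $\rho$.

(ii) Lemma 3.3 gives a stable regular equilibrium with $b=1$ and with free eigenvalues as close to $0$ as desired. The lower estimate follows from (10).

For the upper estimate, fix a method from (i) with $\rho<q(K)+\varepsilon$. The polynomials $p_1$ and $p_{1-K}$ do not depend on the game. For small $\nu$, the polynomial $p_\nu=1-\nu c$ has no zero in $|z|\le1/\rho$. Hence Lemma 4.2(ii) still applies.

Finally, a Gauss-Seidel sweep fixes $E$ pointwise. In (12), its Jacobian at the origin is a projection of rank $K-1=\dim E$. In a sufficiently close game, its other $K+1$ eigenvalues therefore have modulus less than $\varepsilon$. Apply Lemma 2.3(ii). □

The restriction to stationary methods in Theorem 4.4 is necessary. The following schedule parallels the use of periodic controllers to overcome the limitations of time-invariant ones [12].

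**Proposition 5.3.** Let $x^*$ be a stable regular biactive equilibrium, and let $\rho\in(0,1)$ exceed the modulus of every free eigenvalue. Apply (5) with a common damping parameter that alternates between $1/K$ and $1$. From every nearby starting point, the iterates converge to an equilibrium with factor $\rho$ per pair of iterations.

**Proof.** Both steps fix $E$ pointwise. Their composition has the Jacobian $J(I-M/K)$, with eigenvalues $\nu(K-1+\nu)/K$. This number is $1$ for $\nu=1$ and $0$ for $\nu=1-K$. For a free eigenvalue its modulus is at most $|\nu|$. Apply Lemma 2.3(ii). □

Table 5.1 compares the methods near the origin of game (12). With uniform damping, the relevant eigenvalues are $1-\omega$ and $1-K\omega$, so the best choice is $\omega=2/(K+1)$.

TABLE 5.1. Local convergence factors for game (12)

| Method | General $K$ | $K=2$ | $K=3$ | $K=10$ | $K=100$ |
|---|---|---|---|---|---|
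| Jacobi | no convergence if $S\ne0$ | – | – | – | – |
| Best uniform damping | $(K-1)/(K+1)$ | 0.333 | 0.500 | 0.818 | 0.980 |
| Infimum over stationary methods | $q(K)$ | 0.043 | 0.068 | 0.140 | 0.262 |
| Alternating damping | exact after two iterations | 0 | 0 | 0 | 0 |
| Gauss-Seidel | exact after one sweep | 0 | 0 | 0 | 0 |

## 6 Conclusions

At a regular equilibrium of an EPEC, a biactive follower constraint forces the eigenvalues $1$ and $1-K$ into the Jacobi iteration. With three or more leaders, almost all nearby starting points are repelled. With two leaders and a stable equilibrium, almost all of them lead to a two-cycle, while the Gauss-Seidel method converges. At stable equilibria, the threshold for uniform damping is $2/K$.

When the best-response Jacobian is singular, no stationary method of the form (6) has a factor below $q(K)$, and this bound is sharp. At stable equilibria, alternating the damping parameter between $1/K$ and $1$ keeps the subproblems parallel and gives a rate bounded in terms of the free eigenvalues alone. We have not treated equilibria at which upper-level strict complementarity fails.
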